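\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\M}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sm}{softmax}

\title{Near-Optimal Uncoordinated Learning in Stochastic Games\\ with Unknown Independent Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

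\begin{document}
\maketitle

\begin{abstract}
We study $n$-player average-reward stochastic games in which each player controls its own unknown Markov chain, sees only its own states and rewards, and updates its policy at every step without coordination. The best known regret bound in this model has order $\sqrt T$, but it applies only to deviations that put mass at least $\delta$ on every state--action pair. Its coefficient grows as $n\delta^{-3}$ and depends on a cover time. We give a fully online algorithm whose regret against \emph{all} stationary policies is, with high probability,
\[
\tO\big(\kappa^{-5/2}\sqrt{SAT}+\kappa^{-7}n^3S^2A^2\big).
\]
Here $S$ and $A$ count the player's own states and actions, and $\kappa$ is the contraction coefficient of the chains. The leading term is optimal in $S$, $A$ and $T$, and depends on $n$ only through logarithms. The players need not start at the same time. A second tuning, suited to large populations, has regret $\tO(\kappa^{-2}\sqrt{SAT}+\kappa^{-5/4}n^{1/4}\sqrt T+\kappa^{-2}S^2A)$ on every time interval. We also prove that, when starting times are unknown, every learning rule suffers regret $\widetilde\Omega(\min\{T,\sqrt n\})$ in some game. In that setting the first bound must contain a term polynomial in $n$, and the exponent $1/4$ in the second cannot be lowered.
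\end{abstract}

\section{Introduction}

In many multi-agent systems, each agent steers a private stochastic process, such as a queue or a battery, and the agents affect one another only through their rewards. Stochastic games with independent chains describe this situation. The joint state space of such a game is exponentially large, but each player controls a small Markov decision process (MDP). Can a player who sees only its own trajectory learn as fast in the game as it could alone?

Etesami \cite{E26} gave the first finite-time guarantee for fully online learning in this model. In that protocol every step yields one sample and one policy update, and nothing synchronizes the players. Let $S$ and $A$ bound the sizes of the local state and action spaces, and let $H$ bound the expected local cover times. The main theorem of \cite{E26} considers deviations whose stationary state--action probabilities are all at least $\delta$, where $\delta<1/(SA)$. For $T\ge256S^3AH^4\delta^{-4}$, it bounds the regret by
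\begin{equation}\label{eq:old}
\tO\Big(\Big[\frac{S\sqrt H}{\kappa\delta^{3/2}}+\frac{nS^{3/2}A^{1/2}}{\kappa^2\delta^3}\Big]\sqrt T\Big)
\end{equation}
plus lower-order terms. The restriction on deviations can cost order $\delta$ per step. Against unrestricted deviations, the best choice of $\delta$ in \eqref{eq:old} therefore gives only $T^{7/8}$.

The factor $n$ has a cause that is specific to games. Regret is measured by the long-run payoffs of the current policies, but the state of a learning player lags behind its policy. A reward function can aggregate the lags of all opponents, so the observed rewards are biased even for an ideal single-agent learner. Slower learning reduces this bias and increases the learner's own regret.

We resolve this conflict in two steps. First, we construct a bounded critic that needs neither importance weights nor coverage of the state space. Policies can then move by a small factor at every step. Balancing speed against lag already replaces $n$ by $n^{1/4}$. Second, each player acts slightly ahead of exponential weights, along a smoothed forecast of its critic. We show that this earns negative regret in proportion to the player's movement. A player who moves little does not disturb the others. A player who exhausts a movement budget has earned enough to pay for a much smaller learning rate from then on.

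\subsection{Related Work}

Learning with independent chains was studied through occupancy measures in \cite{E22} for known kernels and in \cite{QE} for unknown kernels. Both works use synchronized episodes. To our knowledge, \eqref{eq:old} is the best published guarantee for the fully online protocol. We take from \cite{E26} the model, the regret criterion, and the method of conditioning on a delayed filtration and comparing with a frozen policy. The later work \cite{E26b} concerns discounted games with an approximate potential, a structure we do not assume.

Running exponential weights at each state of an MDP goes back to \cite{EKM}, and delaying the policy to handle bandit feedback appears in \cite{NGSA}. For episodic adversarial MDPs with unknown transitions and bandit feedback, the $\sqrt{SA}$ dependence was obtained in \cite{KNCD} and sharpened in \cite{LRCM,LT}. These results concern one learner with resets, so the lag of other players does not arise. Our critic shares with \cite{KNCD,LRCM} the use of multiplicatively stable policies and of waiting times in place of inverse visitation probabilities. The latter idea originates in geometric resampling \cite{NB}. We also borrow the slack term of implicit exploration \cite{Neu}, the known pairs of R-max \cite{BT}, and the aperiodicity transformation \cite{Put}.

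Anticipatory learning was studied in \cite{SA}, and its performance relative to replicator dynamics in \cite{AS}. Negative movement terms are central to the analysis of optimistic learning in normal-form games \cite{SALS}. Slowing down a player whose regret is very negative is the principle of cautious optimism \cite{SPF}, and relative entropy is used to control the players' joint movement in, for example, \cite{HL}. Those works have exact payoff vectors and no state. Here these ideas serve to remove a sampling bias, with one noisy observation per step.

\subsection{Contributions}

\begin{itemize}
\item Theorem~\ref{thm:main}(a) replaces the bracket in \eqref{eq:old} by $\kappa^{-5/2}\sqrt{SA}$ and allows all stationary deviations. It requires no cover time, irreducibility, or common starting time.
\item Theorem~\ref{thm:main}(b) has coefficient $\kappa^{-2}\sqrt{SA}+\kappa^{-5/4}n^{1/4}$ and holds on every interval. Up to logarithms, it improves \eqref{eq:old} throughout the range of $T$ in which \eqref{eq:old} applies.
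\item Theorem~\ref{thm:lower} shows that $\sqrt{SAT}$ is necessary. It also shows that, without a common clock, the horizon needed for small constant average regret is $\widetilde\Omega(\sqrt n)$, which matches part (b).
\end{itemize}
Unlike the algorithm of \cite{E26}, ours takes a lower bound on $\kappa$ as input. It does not need a feasible value of $\delta$.

\subsection{Organization}

Sections~\ref{sec:model} and~\ref{sec:prelim} give the model and two estimates for slowly changing policies. Section~\ref{sec:alg} describes the algorithm, Section~\ref{sec:upper} bounds its regret, and Section~\ref{sec:lower} proves the lower bounds. The lemmas are proved in the appendices.

\paragraph{Notation.} We fix a sufficiently large universal constant $c_0$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on $c_0$. The symbol $\tO$ also hides powers of $c_0$ and logarithms. We write $\one$ for the all-ones vector and $\one\{\cdot\}$ for an indicator. For functions of a state--action pair, $\langle x,x'\rangle_s=\sum_a x(s,a)x'(s,a)$, and $\sm(\theta)$ is the policy proportional to $e^{\theta(s,a)}$ at each $s$.

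\section{Problem Formulation}\label{sec:model}

Player $i\in\{1,\dots,n\}$ has finite state and action sets $\cS_i$ and $\cA_i$, and we put $d_i=|\cS_i||\cA_i|$. At time $t$ it holds a stationary policy $\pi_i^t$ and privately draws $A_i^t\sim\pi_i^t(\cdot\mid S_i^t)$. With $Z_i^t=(S_i^t,A_i^t)$, it receives $r_i(Z_1^t,\dots,Z_n^t)\in[0,1]$. It observes only its own states, actions and rewards.

\begin{assumption}\label{a1}
Given the history and the current actions, the next states are independent, and $S_i^{t+1}\sim P_i(\cdot\mid Z_i^t)$ for an unknown kernel $P_i$.
\end{assumption}

\begin{assumption}\label{a2}
There is $\kappa\in(0,1]$ such that $\|(\nu-\nu')P_i^{\pi}\|_1\le(1-\kappa)\|\nu-\nu'\|_1$ for all $i$, all stationary policies $\pi$, and all distributions $\nu,\nu'$ on $\cS_i$. Here $P_i^\pi$ is the state transition matrix induced by $\pi$.
\end{assumption}

These are the assumptions of \cite{E26} without irreducibility. Each policy $\pi$ has a unique stationary state law $\nu_i^\pi$ and occupancy $\rho_i^\pi(s,a)=\nu_i^\pi(s)\pi(a\mid s)$. Under a fixed profile the chains are independent and converge to these laws. The long-run average payoff is therefore
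\[
V_i(\pi)=\langle\rho_i^{\pi_i},g_i(\pi_{-i})\rangle,\qquad
g_i(\pi_{-i})(z_i)=\sum_{z_{-i}}r_i(z_i,z_{-i})\prod_{j\ne i}\rho_j^{\pi_j}(z_j).
\]

To express the absence of coordination, we give each player an arbitrary deterministic \emph{starting time} $t_i\ge0$. Player $i$ acts uniformly before $t_i$, learns during $I_i=\{t_i,\dots,t_i+T-1\}$, and then keeps its last policy. It can count the steps since its own start, but it knows none of the starting times. The protocol of \cite{E26} is the case $t_1=\dots=t_n=0$.

\begin{definition}
The regret of player $i$ on an interval $I\subseteq I_i$ is
\[
\Reg_i(I)=\max_{\pi'}\sum_{t\in I}\big[V_i(\pi',\pi_{-i}^t)-V_i(\pi^t)\big],
\]
where the maximum is over all stationary policies of player $i$.
\end{definition}

\section{Preliminaries on Slowly Changing Policies}\label{sec:prelim}

Fix a confidence level $\gamma\in(0,1)$ and set
\[
\Lambda=\log(4nT/\gamma),\qquad D=\lceil c_0\Lambda/\kappa\rceil,\qquad \epsilon_0=(1-\kappa)^D\le(4nT)^{-c_0}.
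\]
Let $\F_t$ be generated by everything that happens before time $t$, together with the states at time $t$. It is trivial for times before the game begins. Write $\rho_j^t=\rho_j^{\pi_j^t}$.

\begin{definition}
Player $j$ is \emph{$\sigma$-slow} if $\pi_j^t$ is $\F_{t-2D}$-measurable and $|\log(\pi_j^{t+1}/\pi_j^t)|\le\sigma$ entrywise for all $t$. Its \emph{movement} is
\[
\mu_j^t=\big\langle\rho_j^t,\log^2(\pi_j^{t+1}/\pi_j^t)\big\rangle,\qquad \M_j=\sum_t\mu_j^t .
\]
\end{definition}

By a \emph{law of player $j$ at time $t$} we mean either $\rho_j^t$ or $\PP(Z_j^t\in\cdot\mid\F_\tau)$ for a time $\tau\in[t-2D,t-D]$ of the game. Laws at nearby times agree multiplicatively, even on rare events.

\begin{lemma}\label{lem:track}
Let player $j$ be $\sigma$-slow, with $\beta:=100D^2\sigma\le1$. Let $q,q'$ be laws of this player at times at most $3D$ apart. Then, for every function $\varphi$ with values in $[0,1]$,
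\[
\langle q,\varphi\rangle\le e^{\beta/10}\big(\langle q',\varphi\rangle+2\epsilon_0\big).
\]
If $\epsilon_0\le\beta^2/50$, then also $\|q-q'\|_1\le\beta$ and $q+\beta/2\le e^{\beta/10}(q'+\beta/2)$ entrywise.
\end{lemma}

The next lemma shows that the lags of different players add in squares.

\begin{lemma}\label{lem:lag}
Let every player $j$ be $\sigma_j$-slow, with $100D^2\sigma_j\le1$. Given $\F_\tau$, the players' paths on $[\tau,\tau+2D]$ are independent. For $\tau+D\le t<\tau+2D$ and $\tau+D\le t'\le\tau+2D$,
\[
\Big\|\PP(Z_{-i}^t\in\cdot\mid\F_\tau)-\bigotimes_{j\ne i}\rho_j^{t'}\Big\|_{\rm TV}
\le n\epsilon_0+2D\Big(\sum_{j\ne i}\sum_{l=\tau}^{\tau+2D-1}(\mu_j^l+2\epsilon_0)\Big)^{1/2}.
\]
\end{lemma}

\section{A Fully Online Uncoordinated Algorithm}\label{sec:alg}

We describe the algorithm of player $i$, drop its index, and measure time from its start. The player groups its steps into blocks $\B_k=\{kD,\dots,(k+1)D-1\}$. Blocks of different players need not be aligned, and the policy is updated at every step. Write $\pi_k=\pi^{kD}$.

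There are two tunings of the top speed $\sigma$, the reduced speed $\sigma'$, the movement budget $b$, and the smoothing length $J$:
\begin{align*}
\text{(A)}\quad&\sigma=(D^3dT)^{-1/2},\qquad \sigma'=\sigma/\sqrt n,\qquad b=\sigma^2T/n,\qquad J=\lceil c_0\Lambda n^{3/2}\rceil D^2d;\\
\text{(B)}\quad&\sigma=\sigma'=\big(T(D^2d+\sqrt{nD})\big)^{-1/2},\qquad b=0\qquad(\text{$J$ is not used}).
\end{align*}
In both cases,
\[
\beta=100D^2\sigma,\qquad \eta=\frac{\sigma}{10D},\qquad \eta'=\frac{\sigma'}{4D},\qquad \alpha=\frac{\sigma'}{2T|\cA|}.
\]

\subsection{The Critic}

The critic is a table of losses $L_k:\cS\times\cA\to[0,2D]$, with $L_{-1}=L_0=L_1=\one$. It evaluates a reference policy $\hat\pi_k$, defined below, through $W_k(s)=\langle\hat\pi_k,L_k\rangle_s$.

After step $t$, the player tosses a private fair coin and sets $X^t=S^t$ or $X^t=S^{t+1}$ accordingly. Given $Z^t=(s,a)$, the law of $X^t$ is
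\[
\widetilde P(s'\mid s,a)=\tfrac12\one\{s'=s\}+\tfrac12P(s'\mid s,a).
\]
A pair $z$ is \emph{known in block $k$} if it was visited at least $|\cS|D$ times before time $(k-1)D$. In that case, $\widehat P(\cdot\mid z)$ is the empirical law of $X^t$ over the first $|\cS|D$ visits. This rough model is used only to choose the sign of an offset. With $E_k=\{s:W_k(s)<D\}$, let
\[
\chi_k=\begin{cases}-10&\text{if }\widehat P(E_k\mid z)<\kappa/8\text{ for some known }z,\\ +10&\text{otherwise.}\end{cases}
\]
For $t\in\B_k$, let $r^t$ be the observed reward. The target is $y^t=\chi_k-r^t+W_k(X^t)$ if $Z^t$ is known, and $y^t=1$ otherwise. The table is updated by
\begin{equation}\label{eq:critic}
\xi_k(z)=\frac1D\sum_{t\in\B_k}\one\{Z^t=z\}\big(y^t-L_k(z)\big),\qquad
L_{k+2}=\operatorname{clip}_{[0,2D]}\big(\one+(1-\beta)(L_k+\xi_k-\one)\big).
\end{equation}
A sample at a pair of probability $p$ stays in the table for about $1/(p+\beta)$ updates. Its lifetime does the work of an importance weight, while the table remains bounded. Neglected entries decay toward the optimistic value $1$.

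\subsection{The Actor}

Initially $\pi^0$ is uniform, $\theta^0=0$, and $v_0=w_0=\one$. Blocks $k<k^*$ are \emph{anticipating} and blocks $k\ge k^*$ are \emph{cautious}. Here $k^*$ is the least $k\ge0$ with $\sum_{l\le k-3}m_l\ge b$, where $m_l$ is defined below, and $k^*=\infty$ if there is none. Under tuning (B), $k^*=0$.

\paragraph{Anticipating blocks.} Set $\hat\pi_k=\sm(-\eta D\sum_{l=0}^{k-1}L_l)$ and $u_k=3v_k-2w_k$. At each $t\in\B_k$, update
\begin{equation}\label{eq:fast}
\theta^{t+1}=\theta^t-\eta u_k,\qquad \pi^{t+1}=(1-|\cA|\alpha)\sm(\theta^{t+1})+\alpha .
\end{equation}
At the end of the block, set
\[
v_{k+1}=v_k+\frac{L_k-v_k}{J},\qquad w_{k+1}=w_k+\frac{v_k-w_k}{J},\qquad
m_k=\eta^2\sum_{t\in\B_k}\Var_{a\sim\pi_k(\cdot\mid S^t)}u_k(S^t,a).
\]
Thus $v_k$ smooths the critic, $u_k$ extrapolates it, and $m_k$ is an observable proxy for movement.

\paragraph{Cautious blocks.} Set $\hat\pi_k=\pi_k$. At each $t\in\B_k$, update
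\begin{equation}\label{eq:slow}
\pi^{t+1}(a\mid s)\propto\max\big\{\pi^t(a\mid s)e^{-\eta'L_{k-1}(s,a)},\ \alpha\big\}.
\end{equation}

Each step takes $O(d)$ operations, with a further $O(|\cS|d)$ per block.

\begin{remark}\label{rem:slow}
The player is $\sigma$-slow on every sample path. Indeed, the updates in block $k$ are determined at time $(k-2)D$. In \eqref{eq:fast}, the entries of $u_k$ lie in $[-4D,6D]$, so log-probabilities change by at most $10D\eta=\sigma$. In \eqref{eq:slow}, induction gives $\pi^t\ge\alpha/(1+|\cA|\alpha)$. Each probability is then multiplied, before normalization, by a number in $[e^{-2D\eta'},1+|\cA|\alpha]$. Hence log-probabilities change by at most $\sigma'$.
\end{remark}

\section{Finite-Time Regret Guarantees}\label{sec:upper}

All players use the same tuning. Fix player $i$, and index every process by its clock. The bounds of Theorem~\ref{thm:main} are trivial unless
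\begin{equation}\label{eq:range}
T\ge D^3J^2\ \text{ under (A)},\qquad T\ge\max\{D^4d,\,D^{5/2}\sqrt n\}\ \text{ under (B)},
\end{equation}
so we assume \eqref{eq:range}. Then $d,D\le T$, $\sigma'\ge1/T$ and $\epsilon_0\le\beta^2/50$. Moreover, every player $j$ has $100D^2\sigma_j\le100/D\le1/2$. ``With high probability'' will mean with probability at least $1-\gamma/(10n)$.

\subsection{Filtration and Regret Decomposition}

We analyze the blocks $1\le k\le K:=\lfloor T/D\rfloor-2$. Let $\G_k=\F_{(k-1)D}$. The objects $L_k,\pi_k,\hat\pi_k,\chi_k$ and the set of known pairs are $\G_k$-measurable. The data of block $k$ are $\G_{k+2}$-measurable.

Write $\rho_k=\rho^{\pi_k}$, $\nu_k=\nu^{\pi_k}$ and $g^t=g_i(\pi_{-i}^t)$. Define the sampling law $p_k$ and the mean observed reward $\bar g_k$ by
\[
p_k(z)=\frac1D\sum_{t\in\B_k}\PP(Z^t=z\mid\G_k),\qquad
p_k(z)\bar g_k(z)=\frac1D\sum_{t\in\B_k}\E[\one\{Z^t=z\}r^t\mid\G_k],
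\]
with $\bar g_k(z)=g^{kD}(z)$ if $p_k(z)=0$. Put
\[
h_k=\chi_k\one-\bar g_k+\widetilde PW_k,\qquad \varepsilon_k=\max_{kD\le t\le(k+1)D}\|\bar g_k-g^t\|_\infty .
\]
At a known pair, $\E[\xi_k(z)\mid\G_k]=p_k(z)(h_k-L_k)(z)$.

When $p_k(z)>0$, the independence in Lemma~\ref{lem:lag} makes $\bar g_k(z)$ a convex combination of the numbers $\E[r_i(z,Z_{-i}^t)\mid\G_k]$, $t\in\B_k$. That lemma compares each of these numbers with each $g^{t'}(z)$, $kD\le t'\le(k+1)D$. The triangle inequality covers the case $p_k(z)=0$. Squaring and summing gives
\begin{equation}\label{eq:eps}
\sum_{k=1}^K\varepsilon_k^2\lesssim D^2\sum_{j\ne i}\M_j+T^{-2},
\qquad\text{and hence}\qquad
D\sum_{k=1}^K\varepsilon_k\lesssim D^{3/2}\Big(T\sum_{j\ne i}\M_j\Big)^{1/2}+1 .
\end{equation}

For every policy $\pi$, stationarity gives $\langle\rho^\pi,\widetilde PW_k\rangle=\langle\nu^\pi,W_k\rangle$. Consequently,
\[
\langle\rho^\pi,\bar g_k\rangle=\chi_k-\langle\rho^\pi,h_k-L_k\rangle+\sum_s\nu^\pi(s)\langle\hat\pi_k-\pi,L_k\rangle_s .
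\]
Fix an interval $I$ and a comparator $\pi'$ with stationary laws $\nu',\rho'$. Let $\I$ be the set of $k\in\{1,\dots,K\}$ with $\B_k\subseteq I$. These blocks cover all but $3D$ steps of $I$. Apply the last identity to $\pi'$ and to $\pi_k$, and use $\|\rho^t-\rho_k\|_1\le\beta$ for $t\in\B_k$. We obtain
\begin{equation}\label{eq:decomp}
\sum_{t\in I}\langle\rho'-\rho^t,g^t\rangle\le R_{\rm cr}+R_{\rm ac}+R_{\rm an}+2D\sum_{k=1}^K\varepsilon_k+\beta T+3D,
\end{equation}
where the critic, actor and anticipation terms are
\begin{align*}
R_{\rm cr}&=D\sum_{k\in\I}\langle\rho_k-\rho',h_k-L_k\rangle,\\
R_{\rm ac}&=D\sum_{k\in\I}\sum_s\nu'(s)\langle\hat\pi_k-\pi',L_k\rangle_s,\\
R_{\rm an}&=D\sum_{k\in\I}\sum_s\nu_k(s)\langle\pi_k-\hat\pi_k,L_k\rangle_s .
\end{align*}

\subsection{Bounding the Three Terms}

The offsets $\chi_k$ keep the table in range without discounting, so clipping introduces no bias.

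\begin{lemma}\label{lem:clip}
With high probability, the clipping in \eqref{eq:critic} is never active, and $9\le h_k\le3D$ entrywise for all $1\le k\le K$.
\end{lemma}

Summed over time, the critic is optimistic at every pair and accurate under the player's own occupancy. This gives the following bound.

\begin{lemma}\label{lem:critic}
With high probability, for all $I$ and $\pi'$,
\[
R_{\rm cr}\lesssim\Lambda/\sigma+D^3d\sigma T+D^{3/2}\sqrt{\Lambda T}+D^2d|\cS| .
\]
\end{lemma}

The actor term is the regret of exponential weights at each state.

\begin{lemma}\label{lem:actor}
If $I=I_i$ or $k^*=0$, then for all $\pi'$,
\[
R_{\rm ac}\lesssim D\Lambda/\sigma+D^2\sigma T+\one\{k^*\le K\}\,D\Lambda/\sigma' .
\]
\end{lemma}

Under tuning (A), the last term is too large by a factor $\sqrt n$, and $R_{\rm an}$ has to cancel it. Define
\[
[x,x']_k=\sum_s\nu_k(s)\Cov_{a\sim\pi_k(\cdot\mid s)}\big(x(s,a),x'(s,a)\big),\qquad |x|_k^2=[x,x]_k,
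\]
and put $K'=\min\{K,k^*-1\}$ and $U=D\eta^2\sum_{k=1}^{K'}|u_k|_k^2$. The next lemma shows that budgets limit movement, and that $U$ is large once the budget is spent.

\begin{lemma}\label{lem:budget}
Under tuning (A), with high probability, $\M_j\lesssim1/(nD^3)$ for every player $j$, and $k^*\le K$ implies $U\ge b/16$.
\end{lemma}

The main step is to show that anticipation earns a gain proportional to $U$.

\begin{lemma}\label{lem:ant}
Under tuning (A) and for $I=I_i$, with high probability,
\[
R_{\rm an}\le-\frac{DJ}{2\eta}\,U+O\big(\Lambda D^4d\sigma T+D^3J^2\big).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let Assumptions~\ref{a1} and~\ref{a2} hold, and let the starting times be arbitrary.
\begin{enumerate}
\item[(a)] If all players use tuning (A), then with probability at least $1-\gamma$, for every $i$,
\[
\Reg_i(I_i)\le C\big(\Lambda D^{5/2}\sqrt{d_iT}+\Lambda^2D^7n^3d_i^2\big)
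=\tO\big(\kappa^{-5/2}\sqrt{d_iT}+\kappa^{-7}n^3d_i^2\big).
\]
\item[(b)] If all players use tuning (B), then with probability at least $1-\gamma$, for every $i$ and every interval $I\subseteq I_i$,
\[
\Reg_i(I)\le C\big(\Lambda D^2\sqrt{d_iT}+\Lambda D^{5/4}n^{1/4}\sqrt T+D^2d_i|\cS_i|\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i$. If \eqref{eq:range} fails, the claimed bound exceeds $T$. Otherwise we work on the events of the relevant lemmas, and at the end take a union bound over $i$.

(a) Here $D^3d\sigma^2T=1$, so $D/\sigma=D^4d\sigma T=D^{5/2}\sqrt{dT}$. By Lemma~\ref{lem:budget}, $\sum_j\M_j\lesssim D^{-3}$. Hence \eqref{eq:eps} bounds the lag term in \eqref{eq:decomp} by $O(\sqrt T)$. Lemmas~\ref{lem:critic}, \ref{lem:actor} and~\ref{lem:ant} now give
\[
\Reg_i(I_i)\le O\big(\Lambda D^{5/2}\sqrt{dT}+D^3J^2\big)+C_1\one\{k^*\le K\}\frac{D\Lambda\sqrt n}{\sigma}-\frac{DJ}{2\eta}U,
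\]
where $C_1$ does not depend on $c_0$. If $k^*\le K$, then Lemma~\ref{lem:budget} and the choice of $J$ give
\[
\frac{DJ}{2\eta}U\ge\frac{D^2J\sigma T}{4n}\ge\frac{c_0}{4}\Lambda\sqrt n\,D^4d\sigma T=\frac{c_0}{4}\cdot\frac{D\Lambda\sqrt n}{\sigma}.
\]
For $c_0\ge4C_1$, the last two terms of the regret bound therefore have a nonpositive sum in either case. Substituting $J$ proves (a).

(b) Now $k^*=0$, so $R_{\rm an}=0$. Every player has $\M_j\le\sigma_j^2T\le(nD)^{-1/2}$. By \eqref{eq:eps}, the lag term is $O(D^{5/4}n^{1/4}\sqrt T)$. Also,
\[
D/\sigma\le\big(D^2\sqrt d+D^{5/4}n^{1/4}\big)\sqrt T,\qquad D^3d\sigma T\le D^2\sqrt{dT}.
\]
Inserting Lemmas~\ref{lem:critic} and~\ref{lem:actor} in \eqref{eq:decomp} proves (b).
\end{proof}

A distribution over stationary profiles is an $\epsilon$-coarse correlated equilibrium ($\epsilon$-CCE) if no player gains more than $\epsilon$ in expectation by switching to a fixed stationary policy.

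\begin{corollary}
Let $\epsilon\in(0,1)$, $d=\max_id_i$ and $S=\max_i|\cS_i|$. Suppose the starting times differ by at most $\epsilon T/4$, and let $I=\bigcap_iI_i$. With probability at least $1-\gamma$, the empirical distribution of $(\pi^t)_{t\in I}$ is an $\epsilon$-CCE once $T$ exceeds a threshold of order
\[
\tO\Big(\frac{d}{\kappa^5\epsilon^2}+\frac{n^3d^2}{\kappa^7\epsilon}\Big)\ \text{ under (A)},\qquad
\tO\Big(\frac{d}{\kappa^4\epsilon^2}+\frac{\sqrt n}{\kappa^{5/2}\epsilon^2}+\frac{dS}{\kappa^2\epsilon}\Big)\ \text{ under (B)}.
\]
\end{corollary}

\begin{proof}
Beyond these thresholds, $\Reg_i(I_i)\le\epsilon T/4$ for all $i$. Passing from $I_i$ to $I$ removes at most $\epsilon T/4$ steps. Thus $\Reg_i(I)\le\epsilon T/2\le\epsilon|I|$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

An \emph{uncoordinated rule} tells each player how to choose $\pi_i^t$ from private random bits and its own observations since time $t_i$. The rule may depend on $i$, $n$, $T$ and even on all the kernels. It may not depend on the reward functions or the starting times.

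\begin{theorem}\label{thm:lower}
There is a universal constant $C$ such that the following hold for every uncoordinated rule.
\begin{enumerate}
\item[(a)] If $A\ge2$ and $T\ge SA$, there is a two-player game with $\kappa=1$, $|\cS_1|=S$, $|\cA_1|=A$ and a common starting time in which $\E\Reg_1(I_1)\ge\sqrt{SAT}/32$.
\item[(b)] If $\ell$ is an integer with $2\le\ell\le T$ and $n\ge C\ell^2\log^2\ell$, there is an $n$-player game with $\kappa=1/2$, two states and two actions per player, and starting times in $[1,3\ell]$ in which $\max_i\E\Reg_i(I_i)\ge\ell/32$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is the usual bandit argument \cite{ACFS}. Let $\epsilon=\frac18\sqrt{SA/T}$, and let both players start at time $1$. The states of player 1 are i.i.d.\ uniform. Player 2 has one action and i.i.d.\ states $0,1,2$ with probabilities $\frac12,\epsilon,\frac12-\epsilon$. Choose actions $a^*(s)$ independently and uniformly, and set
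\[
r_1=\one\{s_2=0\}+\one\{s_2=1,\ a_1=a^*(s_1)\}.
\]
Let $\bar\pi$ be the time average of $\pi_1^t$, and let $N(s,a)$ count visits. Fix $s$ and the values of $a^*$ at the other states. Write $\PP_a$ for the law of player 1's history when $a^*(s)=a$, and $\PP_0$ for its law when the bonus at $s$ is removed. Then ${\rm KL}(\PP_0\|\PP_a)\le4\epsilon^2\E_0N(s,a)$. Pinsker's and Jensen's inequalities give
\[
\frac1A\sum_a\E_a\bar\pi(a\mid s)\le\frac1A+\sqrt{\frac{2\epsilon^2T}{SA}}\le\frac34 .
\]
The regret equals $\frac{\epsilon T}{S}\sum_s(1-\bar\pi(a^*(s)\mid s))$. Its mean is therefore at least $\epsilon T/4$ for some $a^*$.

(b) All states and actions are $\pm1$, and a player's next state equals its action with probability $3/4$. Let $\phi(s,a)=a-2s$. Under every stationary occupancy, $\phi$ has mean zero. Along actual play,
\begin{equation}\label{eq:flow}
\E\phi(Z_j^t)=\E A_j^t-\E A_j^{t-1}.
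\end{equation}
We use $\phi$ to hide the reward of player 1 while the other players learn.

\emph{Step 1: The other players must move.} Give each player $j\ge2$ the reward $(1+a_j)/2$. Its state at any starting time $t_j\ge1$ is uniform, so its law on its own clock does not depend on $t_j$. Every stationary state probability is at least $1/4$. Hence
\[
\E\Reg_j(I_j)=\E\sum_{t\in I_j}\rho_j^t(a=-1)\ge\frac14\sum_{\tau=0}^{\ell-1}\PP(A_j^{t_j+\tau}=-1).
\]
We may assume that the left side is at most $\ell/32$ for all $j\ge2$, since otherwise we are done.

Form $G=\lceil4\log\ell\rceil$ disjoint groups, each with $N=\lceil288\ell^2\log(40\ell)\rceil$ of these players. Any remaining players start at time $1$. Let $x_g(\tau)$ be the average of $\E A_j^{t_j+\tau}$ over group $g$, with $x_g(\tau)=0$ for $\tau<0$. Then $\sum_{\tau=0}^{\ell-1}(1-x_g(\tau))\le\ell/4$. The set $Q_g=\{0\le\tau<\ell:x_g(\tau)\ge1/2\}$ therefore has at least $\ell/2$ elements.

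\emph{Step 2: Some group is always moving.} Choose shifts $o_g$ independently and uniformly in $\{1,\dots,2\ell\}$. For each $t\in[\ell,2\ell)$, the event $t-o_g\in Q_g$ has probability at least $1/4$. Since $\ell(3/4)^G<1$, we can fix shifts such that every such $t$ satisfies $t-o_g\in Q_g$ for some $g$.

Give the members of group $g$ independent uniform starting times in $\{o_g,\dots,o_g+\ell-1\}$. Let $Y_g$ be the average of $\phi(z_j)$ over the group, and let $Y_g^t$ be its value at time $t$. If $t-o_g\in Q_g$, then \eqref{eq:flow} telescopes over the starting times:
\[
\E Y_g^t=\frac{x_g(t-o_g)-x_g(t-o_g-\ell)}{\ell}\ge\frac1{2\ell}.
\]
Call a joint state--action profile \emph{calm} if $Y_g\le1/(4\ell)$ for all $g$. Each $Y_g^t$ is an average of $N$ independent variables in $[-3,3]$. By Hoeffding's inequality, a deviation of $1/(4\ell)$ in a given direction has probability at most $1/(40\ell)$. Thus, with probability at least $39/40$, no profile played during $[\ell,2\ell)$ is calm. Under any product of stationary occupancies, the same inequality shows that the profile is calm with probability at least $1-G/(40\ell)\ge9/10$.

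\emph{Step 3: Player 1 learns nothing.} Let $t_1=\ell$. For $\iota=\pm1$, consider the reward $r_1=\frac12+\frac12\iota a_1\one\{\text{calm}\}$. The constant action $\iota$ is optimal against every profile, so
\[
\Reg_1(I_1)\ge\frac9{10}\sum_{t=\ell}^{2\ell-1}\rho_1^t(a=-\iota).
\]
Run the two games with the same randomness. If no calm profile occurs during $[\ell,2\ell)$, player 1 uses the same policies in both games during that period. Its two regrets then sum to at least $9\ell/10$. Hence some $\iota$ and some fixed starting times give expected regret at least $2\ell/5$.
\end{proof}

\begin{remark}
Take $\ell=T$ and $n$ of order $T^2\log^2T$. This excludes every bound $\tO(n^c\sqrt T)$ with $c<1/4$, and every bound $\tO(\sqrt T+n^c)$ with $c<1/2$. Part (b) uses unequal starting times, so it does not apply to rules that rely on a shared clock.
\end{remark}

\section{Conclusion}

For fixed $\kappa$ and after a polynomial transient, uncoordinated players can attain the single-agent rate $\sqrt{SAT}$ up to logarithms. When starting times are unknown, some polynomial transient in $n$ is unavoidable. We have not determined the optimal power of $\kappa$, and a gap remains between $\sqrt n$ and the factor $n^3$ in Theorem~\ref{thm:main}(a). Our results concern regret and leave the last-iterate theorem of \cite{E26} unchanged.

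\appendix

\section{Omitted Proofs for Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:track}}

Let $q$ be a law at time $t$. Each of $q,q'$ is the law of the last pair on a path of $D+1$ pairs. This path starts from some state distribution and uses policies with time indices in $[t-4D,t+3D]$.

Replace these policies by $\pi_j^t$. The logarithm of every nonzero path probability changes by at most $4D(D+1)\sigma\le\beta/20$. By Assumption~\ref{a2}, the resulting laws $\tilde q,\tilde q'$ are within total variation $\epsilon_0$ of $\rho_j^t$. Therefore,
\[
\langle q,\varphi\rangle\le e^{\beta/20}\langle\tilde q,\varphi\rangle\le e^{\beta/20}(\langle\tilde q',\varphi\rangle+2\epsilon_0)\le e^{\beta/10}(\langle q',\varphi\rangle+2\epsilon_0).
\]
For the last two claims, take $\varphi$ to be the indicator of $\{q>q'\}$ and of a single pair, respectively, and use $2\epsilon_0e^{\beta/10}\le\beta^2/20$. \qed

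\subsection{Proof of Lemma~\ref{lem:lag}}

Given $\F_\tau$, all policies up to time $\tau+2D$ are fixed. By Assumption~\ref{a1}, the paths are independent Markov chains. Restart chain $j$ at time $\tau$ from the stationary state law of $\pi_j^{t'}$. By Assumption~\ref{a2}, this changes its law at time $t$ by at most $\epsilon_0$ in total variation.

Compare the stationary chain of $\pi_j^{t'}$ with the restarted chain. Put $x^l=\log(\pi_j^l/\pi_j^{t'})$, so that $|x^l|\le1$. By the chain rule, the relative entropy of the first path law with respect to the second is
\[
\sum_{l=\tau}^t\langle\rho_j^{t'},e^{x^l}-1-x^l\rangle\le\sum_{l=\tau}^t\langle\rho_j^{t'},(x^l)^2\rangle
\le4D^2\sum_{l=\tau}^{\tau+2D-1}\big\langle\rho_j^{t'},\log^2(\pi_j^{l+1}/\pi_j^l)\big\rangle .
\]
The last step is Cauchy--Schwarz. By Lemma~\ref{lem:track}, the right side is at most $8D^2\sum_l(\mu_j^l+2\epsilon_0)$. Relative entropy adds over $j\ne i$, and Pinsker's inequality finishes the proof. \qed

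\section{Omitted Proofs for Section~\ref{sec:upper}}

We use Freedman's inequality \cite{Fr} in the following form. Let $\zeta_k$ be finitely many martingale differences bounded by $B$, and let $V$ be the sum of their conditional variances. For fixed $0<\lambda\le1/B$, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:F}
\textstyle\sum_k\zeta_k\le\lambda V+x/\lambda .
\end{equation}
If there are at most $T$ terms, a union bound over both signs and $O(\log T)$ dyadic values of $\lambda$ gives $|\sum_k\zeta_k|\lesssim\sqrt{Vx}+Bx$ for $x\ge1$.

Our variables $\zeta_k$ will be $\G_{k+2}$-measurable and centered given $\G_k$, so we apply these bounds to even and odd $k$ separately. We take $x$ to be a large universal multiple of $\Lambda$. This allows a union bound over any fixed polynomial in $nT$ of events, and in particular over all pairs and intervals.

\subsection{Proof of Lemma~\ref{lem:clip}}

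\paragraph{Step 1: Overlap.} For $s\ne s'$, apply Assumption~\ref{a2} to two point masses and a deterministic policy. This gives $\|P(\cdot\mid s,a)-P(\cdot\mid s',a')\|_{\rm TV}\le1-\kappa$. Two rows of $\widetilde P$ with the same state share mass $1/2$. Hence, for all pairs $z,z'$,
\begin{equation}\label{eq:overlap}
\|\widetilde P(\cdot\mid z)-\widetilde P(\cdot\mid z')\|_{\rm TV}\le1-\kappa/2 .
\end{equation}
Call a known pair $z$ \emph{accurate} if, for all $E\subseteq\cS$,
\[
\widehat P(E\mid z)<\tfrac\kappa8\ \Rightarrow\ \widetilde P(E\mid z)\le\tfrac\kappa4,\qquad
\widehat P(E\mid z)\ge\tfrac\kappa8\ \Rightarrow\ \widetilde P(E\mid z)\ge\tfrac\kappa{16}.
\]
Successive values of $X^t$ at $z$ can be generated as an i.i.d.\ sequence. By Chernoff's bound, the probability that some known pair is inaccurate is at most $d\,2^{|\cS|}e^{-\kappa|\cS|D/48}$.

Suppose that all pairs known in block $k$ are accurate, which is a $\G_k$-measurable event. If $\chi_k=10$, then $\widetilde P(E_k\mid z)\ge\kappa/16$ for all known $z$, and clearly $h_k\ge9$. If $\chi_k=-10$, then \eqref{eq:overlap} gives $\widetilde P(E_k^c\mid z)\ge\kappa/4$ for \emph{all} $z$. In that case $h_k\ge-11+\kappa D/4\ge9$. The upper bound on $h_k$ is immediate.

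\paragraph{Step 2: Restoring samples.} Call a target at a known pair \emph{restoring} if either $\chi_k=-10$ and $X^t\notin E_k$, or $\chi_k=10$ and $X^t\in E_k$. While the known pairs are accurate, each such target is restoring with conditional probability at least $\kappa/16$.

Fix a pair, a parity of $k$, and a sign of $\chi_k$, and list in order the corresponding targets observed while the pair is known. Let $m=\lfloor D/12\rfloor$. Except with additional probability $4dT(1-\kappa/16)^m$, every $m$ consecutive entries of every such list include a restoring one. For large $c_0$, the two failure probabilities sum to at most $\gamma/(100n)$.

\paragraph{Step 3: No clipping.} Fix a pair and a parity, and suppose that this entry has not yet been clipped. Let $y_1,\dots,y_N$ be its targets so far. Unrolling \eqref{eq:critic} shows that its next value before clipping is
\[
x=\Big(1-\sum_la_l\Big)+\sum_la_ly_l,\qquad 0\le a_1\le\dots\le a_N\le\frac1D,\qquad\sum_la_l\le1 .
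\]
The weights are ordered because each update gives new targets the weight $(1-\beta)/D$ and multiplies all older weights by a common factor in $[0,1]$.

The number $y_l-1$ can be negative only at a known pair with offset $-10$. It is then at least $-12$, and at least $D-12$ if the target is restoring. Any $m$ consecutive numbers of this kind have a nonnegative sum. Thus every suffix sum of $(y_l-1)_l$ is at least $-12m\ge-D$. Abel summation gives $x-1\ge-a_ND\ge-1$.

Likewise, $2D-1-y_l$ can be negative only at a known pair with offset $10$. It is then at least $-11$, and at least $D-11$ if the target is restoring. The same argument gives $2D-1-x\ge\sum_la_l(2D-1-y_l)\ge-1$. Hence $x\in[0,2D]$, and induction completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:critic}}

We work on the event constructed in the proof of Lemma~\ref{lem:clip}.

\paragraph{Step 1: Optimism at each pair.} Fix $z$ and suppress it. Let $\omega_k=1/(p_k+\beta/2)$ and $\zeta_k=\xi_k-\E[\xi_k\mid\G_k]$. At an unknown pair, $L_k=1$ and $\xi_k=0$. So in all cases $\xi_k\le p_k(h_k-L_k)+\zeta_k$.

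By \eqref{eq:critic}, $(1+\beta)L_{k+2}\le L_k+\xi_k+2\beta$. By Lemma~\ref{lem:track}, $(1+\beta)\omega_k\ge(1+\frac34\beta)\omega_{k+2}$. Multiply the first inequality by $\omega_k$ and sum over $k\in\I$. Since $0\le\omega_kL_k\le4D/\beta$, we get
\[
\tfrac34\beta\sum_k\omega_kL_k\le\sum_k\omega_k\big(p_k(h_k-L_k)+\zeta_k+2\beta\big)+O(D/\beta).
\]
Substitute $\omega_kp_k=1-\beta\omega_k/2$ and use $h_k/2-2\ge h_k/4$. This yields
\[
\sum_k(L_k-h_k)\le\sum_k\omega_k\zeta_k-\frac\beta4\sum_k\omega_k(h_k+L_k)+O(D/\beta).
\]
We have $|\xi_k|\le3D$. Since $|y^t|\le y^t+22$ and $h_k\ge9$, we also have $\E[|\xi_k|\mid\G_k]\le4p_k(h_k+L_k)$. Hence $|\omega_k\zeta_k|\le12D/\beta$, and its conditional variance is at most $12D\omega_k(h_k+L_k)$. With $\lambda=\beta/(48D)$ in \eqref{eq:F}, the negative sum cancels the variance term. Thus, for all $z$ and $\I$,
\begin{equation}\label{eq:opt}
\sum_{k\in\I}(L_k-h_k)(z)\lesssim D\Lambda/\beta .
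\end{equation}

\paragraph{Step 2: Accuracy under the player's occupancy.} Let $\xi_k^\circ$ be the increment in \eqref{eq:critic} computed as if all pairs were known. Let $\zeta_k^\circ=\xi_k^\circ-\E[\xi_k^\circ\mid\G_k]$. Then, entrywise,
\begin{equation}\label{eq:id}
p_k(h_k-L_k)=L_{k+2}-L_k-\zeta_k^\circ+o_k,\qquad o_k:=\xi_k^\circ-\xi_k+\frac{\beta}{1-\beta}(L_{k+2}-\one).
\end{equation}
Each pair is visited at most $(|\cS|+2)D$ times while it is unknown. Each such visit contributes at most $3$ to $\|\xi_k^\circ-\xi_k\|_1$. Therefore,
\begin{equation}\label{eq:o}
\sum_{k=1}^K\|o_k\|_1\lesssim dD(|\cS|+\beta K).
\end{equation}
Sum \eqref{eq:id} over $z$ and $k\in\I$. The tables telescope to $O(dD)$. The martingale contributes $O(D\sqrt{K\Lambda})$, because $\|\xi_k^\circ\|_1\le3D$. Replacing $p_k$ by $\rho_k$ costs $O(\beta D)$ per block. Hence
\[
\sum_{k\in\I}\langle\rho_k,h_k-L_k\rangle\lesssim dD(|\cS|+\beta K)+D\sqrt{K\Lambda}.
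\]
Add the $\rho'$-average of \eqref{eq:opt}, multiply by $D$, and use $DK\le T$ and $\beta=100D^2\sigma$. \qed

\subsection{Proof of Lemma~\ref{lem:actor}}

Fix a state $s$. In the anticipating blocks, $\hat\pi_k(\cdot\mid s)$ is the exponential weights iterate with rate $\eta D$ and losses in $[0,2D]$. Its regret is at most $\log|\cA|/(\eta D)+2\eta D^3(K+1)$, and block $0$ contributes nothing because $L_0$ is constant. Multiplying by $D$ gives $O(D\Lambda/\sigma+D^2\sigma T)$.

Now let $k\ge k^*$ and $t\in\B_{k+1}$. The normalizer in \eqref{eq:slow} is at most $1-\eta'\langle\pi^t,L_k\rangle_s+2\eta'^2D^2+|\cA|\alpha$. For every $a$, it follows that
\[
\langle\pi^t,L_k\rangle_s-L_k(s,a)\le\frac1{\eta'}\log\frac{\pi^{t+1}(a\mid s)}{\pi^t(a\mid s)}+2\eta'D^2+\frac{2D}{T}.
\]
Sum over these $t$ and over the cautious $k\in\I$. The logarithms telescope to at most $\log(2/\alpha)\lesssim\Lambda$. Replacing $\pi^t$ by $\pi_k=\hat\pi_k$ costs $O(D^2\sigma')$ per step. The total is $O(D\Lambda/\sigma'+D^2\sigma'T)$, and it is absent if $k^*>K$. Finally, average over $s\sim\nu'$ and $a\sim\pi'(\cdot\mid s)$. \qed

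\subsection{Proof of Lemma~\ref{lem:budget}}

The argument uses only $100D^2\sigma\le1$ and $T\ge c_0nD\Lambda$. By \eqref{eq:range}, it therefore applies to every player, with that player's parameters and clock.

For an anticipating block, let $\varphi_k(s,a)=(\eta/\sigma)^2\Var_{\pi_k(\cdot\mid s)}u_k(s,\cdot)\in[0,1]$. Then
\[
\bar m_k:=\E[m_k\mid\G_k]=D\sigma^2\langle p_k,\varphi_k\rangle,\qquad D\eta^2|u_k|_k^2=D\sigma^2\langle\rho_k,\varphi_k\rangle .
\]
By Lemma~\ref{lem:track}, each of these is at most twice the other plus $4D\sigma^2\epsilon_0$.

Put $m_k=\bar m_k=0$ in cautious blocks. Since $0\le m_k\le D\sigma^2$, the conditional variance of $m_k$ is at most $D\sigma^2\bar m_k$. Applying \eqref{eq:F} with $\lambda=1/(2D\sigma^2)$ gives $|\sum_k(m_k-\bar m_k)|\le\frac12\sum_k\bar m_k+O(D\Lambda\sigma^2)$. Also $D\Lambda\sigma^2\le b/c_0$. Therefore,
\[
\sum_{k=1}^{K'}m_k\le3U+O(b/c_0),\qquad U\le4\sum_{k=1}^{K'}m_k+O(b/c_0).
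\]
Note that $m_0=0$. If $k^*\le K$, the first sum is at least $b$, so $U\ge b/16$. In every case the stopping rule bounds the sum by $b+3D\sigma^2$, so $U\lesssim b$.

It remains to bound the movement. Let $t$ lie in an anticipating block $k$, and put $\tilde\pi^t=\sm(\theta^t)$. At each state,
\[
\sum_a\pi^t\log^2\frac{\pi^{t+1}}{\pi^t}\le2\sum_a\frac{(\pi^{t+1}-\pi^t)^2}{\pi^t}\le2\sum_a\frac{(\tilde\pi^{t+1}-\tilde\pi^t)^2}{\tilde\pi^t}\lesssim\eta^2\Var_{\tilde\pi^t}u_k\lesssim\eta^2\Var_{\pi_k}u_k ,
\]
where the last step uses $\tilde\pi^t\le4\pi_k$. Lemma~\ref{lem:track} now gives $\mu^t\lesssim\eta^2|u_k|_k^2+\sigma^2\epsilon_0$. Cautious steps contribute at most $T\sigma'^2=b$ in total. Steps outside blocks $1,\dots,K$ contribute at most $3D\sigma^2$. Hence $\M\lesssim b\le1/(nD^3)$. \qed

\subsection{Proof of Lemma~\ref{lem:ant}}

We work on the events of Lemmas~\ref{lem:clip} and~\ref{lem:budget}, whose failure probabilities can be taken below $\gamma/(100n)$. Sums over $k$ run from $1$ to $K'$. From tuning (A), \eqref{eq:range} and \eqref{eq:eps}, we have
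\begin{equation}\label{eq:sizes}
\sigma^2T\le D^{-3},\qquad \sigma J\le D^{-3},\qquad \beta J\le1,\qquad \sum_k\varepsilon_k^2\lesssim1 .
\end{equation}

\paragraph{Step 1: The gain from anticipation.} The smoothing recursions give
\[
L_k-u_k=J\big[(v_{k+1}-v_k)-2(w_{k+1}-w_k)\big].
\]
Hence $\theta^{kD}$ exceeds the logits of $\hat\pi_k$ by $\eta DJ(v_k-2w_k+\one)$, whose entries are $O(D\sigma J)$. Along a line of logits, the softmax average of $L_k$ has first derivative equal to the covariance of $L_k$ with the direction. Its second derivative is $O(D)$ times the squared supremum norm of the direction. Taylor's formula and $|\cA|\alpha\le1/T$ give
\[
\sum_s\nu_k(s)\langle\pi_k-\hat\pi_k,L_k\rangle_s=\eta DJ\,[v_k-2w_k,L_k]_k+O(D^3\sigma^2J^2+D/T).
\]

Let $\Psi_k(v,w)=\frac12|v|_k^2-2[v,w]_k$ and $x_k=v_k-w_k$. The increments of $v$ and $w$ are $O(D/J)$, so expanding the quadratic gives
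\[
[v_k-2w_k,L_k]_k=J\big(\Psi_k(v_{k+1},w_{k+1})-\Psi_k(v_k,w_k)\big)+[v_k,3v_k-4w_k]_k+O(D^2/J).
\]
Moreover,
\[
[v_k,3v_k-4w_k]_k=[u_k-2x_k,\,6x_k-u_k]_k\le-\tfrac12|u_k|_k^2+20|x_k|_k^2 .
\]
By Lemma~\ref{lem:track} and Remark~\ref{rem:slow}, $|\Psi_{k+1}-\Psi_k|\lesssim\beta D^2$ on tables with entries in $[0,2D]$. The terms containing $\Psi$ therefore sum to $O(JD^2(1+\beta K))$. Collecting terms and using \eqref{eq:sizes}, we get
\begin{equation}\label{eq:gain}
R_{\rm an}\le-\frac{DJ}{2\eta}U+2D\sigma J\sum_k|x_k|_k^2+O(D^2\sigma T+D^3J^2).
\end{equation}
It remains to show that $x_k$ is small.

\paragraph{Step 2: A filtered Bellman residual.} Solving the smoothing recursions shows that $x_k$ differs by a constant function from $\bar x_k=\sum_{l=1}^{k-1}f_{k-l}L_l$, where
\[
f_m=F_m-F_{m-1}=\frac1J\Big(1-\frac1J\Big)^{m-2}\Big(1-\frac mJ\Big),\qquad F_m=\frac mJ\Big(1-\frac1J\Big)^{m-1}.
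\]
These coefficients satisfy
\[
|f_m|\lesssim J^{-1}e^{-m/(2J)},\qquad \sum_{m\ge1}|f_{m+1}-f_m|\lesssim\frac1J,\qquad \sum_{m\ge1}F_m=J .
\]
In what follows, sums over $l$ run from $1$ to $k-1$. Define $e_k=\sum_lf_{k-l}(h_l-L_l)$ and $\Delta_k=\sum_l|f_{k-l}|\,|p_l-\rho_k|$. Then $\|e_k\|_\infty\lesssim D$. By Lemma~\ref{lem:track}, $\|p_l-\rho_k\|_1\le\beta(k-l+1)$, so $\|\Delta_k\|_1\lesssim\beta J$. By \eqref{eq:id}, entrywise,
\[
\rho_ke_k=\sum_lf_{k-l}\big[(L_{l+2}-L_l)-\zeta_l^\circ+o_l+(\rho_k-p_l)(h_l-L_l)\big].
\]
Summation by parts bounds the first term by $O(D/J)$. At each pair, $|\zeta_l^\circ|\le6D$ and its conditional variance is at most $9D^2p_l$. Freedman's inequality, applied for every fixed $k\le K$ and every pair, bounds the second term by
\[
O\Big(D\sqrt{\Lambda(\rho_k+\Delta_k)/J}+D\Lambda/J\Big).
\]
Therefore,
\[
\rho_k|e_k|\lesssim D\sqrt{\Lambda\rho_k/J}+D\Lambda/J+D\Delta_k+\sum_l|f_{k-l}|\,|o_l| .
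\]
Multiply by $|e_k|$. Use Young's inequality on the first term and $|e_k|\lesssim D$ on the others. This gives
\[
\rho_ke_k^2\lesssim D^2\Lambda/J+D^2\Delta_k+D\sum_l|f_{k-l}|\,|o_l| .
\]
Summing over pairs and blocks, and using \eqref{eq:o} and $d\le J$, we obtain
\begin{equation}\label{eq:res}
\sum_k\langle\rho_k,e_k^2\rangle\lesssim D^2\big(Kd\Lambda/J+K\beta J+d|\cS|\big).
\end{equation}

\paragraph{Step 3: From the residual to $x_k$.} Let $\Pi_k$ be the kernel on pairs given by $\Pi_k(z,(s',a'))=\widetilde P(s'\mid z)\pi_k(a'\mid s')$. It preserves $\rho_k$, so it does not increase the $L^2(\rho_k)$ norm. By \eqref{eq:overlap}, it contracts the oscillation of a function by the factor $1-\kappa/2$.

For $l<k\le K'$, Step 1 and slowness give $\|\hat\pi_l(\cdot\mid s)-\pi_k(\cdot\mid s)\|_1\lesssim D\sigma(J+k-l)$. Insert the definition of $h_l$ in $\bar x_k=\sum_lf_{k-l}h_l-e_k$. Up to a constant function, we find
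\[
\bar x_k=\Pi_k\bar x_k-e_k+e_k',\qquad \|e_k'\|_\infty\le\Big\|\sum_lf_{k-l}\bar g_l\Big\|_\infty+O(\beta J).
\]
Iterate this identity $D$ times. The oscillation of $\Pi_k^D\bar x_k$ is at most $1/T$. Since $|x|_k\le\|x-c\one\|_{L^2(\rho_k)}$ for every constant $c$,
\[
|x_k|_k^2\lesssim D^2\big(\langle\rho_k,e_k^2\rangle+\|e_k'\|_\infty^2\big)+T^{-2}.
\]

Set $\bar g_0=0$. Summation by parts gives $\sum_lf_{k-l}\bar g_l=\sum_lF_{k-l}(\bar g_l-\bar g_{l-1})$. For $l\ge2$, comparison with $g^{lD}$ gives $\|\bar g_l-\bar g_{l-1}\|_\infty\le\varepsilon_l+\varepsilon_{l-1}$. Young's convolution inequality and \eqref{eq:sizes} then yield $\sum_k\|e_k'\|_\infty^2\lesssim J^2+K\beta J$. Together with \eqref{eq:res} and \eqref{eq:sizes}, this shows
\begin{align*}
D\sigma J\sum_k|x_k|_k^2
&\lesssim\Lambda D^4d\sigma T+D^6\sigma^2TJ^2+\sigma J\big(D^5d|\cS|+D^3J^2\big)\\
&\lesssim\Lambda D^4d\sigma T+D^3J^2 .
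\end{align*}
Substituting in \eqref{eq:gain} proves the lemma. \qed

\end{document}
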